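# When a Priority Rule Is Exactly Optimal for Managing Volunteer Engagement

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-profit that runs on volunteer labor must decide when to pay for engagement activities and which volunteers on its sign-up list to put to work. Ata, Tongarlak, Lee and Field model this as a Markovian multiclass queueing network, fix the scheduling rule, and solve a Brownian approximation. We study the original network with both decisions free.

Rank the classes in decreasing order of return rate plus cancellation rate. Suppose that these sums are distinct and that higher-ranked classes are not served faster, as is the case when service rates are equal. We prove that preemptive priority in this order is exactly optimal, in every state of every sufficiently large system in the heavy traffic sequence. The condition on service rates is unnecessary when engagement is static, and it cannot be dropped when engagement is dynamic.

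With equal service rates, positive cancellation rates, and the load and cost assumptions of the original study, we also locate the optimal engagement decisions. The Brownian thresholds, shifted by explicit constants, have an unscaled optimality gap of $O(\log n/n)$ in the system of size $n$. For every $\epsilon>0$, the gap is at most $\exp(-n^{1/2-\epsilon})$ outside a set of sizes of density zero.

## 1 Introduction

A food bank must fill its shifts with people it cannot order to come. Its protection against an empty shift is the list of volunteers who have signed up. It can lengthen the list through newsletters, talks and other costly activities. It also shapes the list each time it chooses who works next.

Ata, Tongarlak, Lee and Field (2023), henceforth ATLF, formulate a queueing model of this operation. Because the model appears intractable, they hold the composition of the list fixed and pass to a formal Brownian limit. There, nested thresholds on the workload are optimal. They conjecture an optimality gap of $o(\sqrt n)$ for a system of size $n$, and they leave dynamic scheduling as a question for future research.

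In this paper, we take up the problem with dynamic scheduling and ask what is optimal in the queueing model itself. The natural candidate comes from the following observation. An extra volunteer on the list stops being extra if she cancels, or if she would have signed up anyway. We call the sum of these two rates her *turnover rate*. Volunteers with high turnover should work first, and those with low turnover should be held in reserve.

This argument is only approximate, and the rule already fails with two volunteers. Our main result is that, in heavy traffic, the errors vanish altogether once the system is large enough (Theorem 2). The result requires distinct turnover rates and, when engagement is dynamic, an ordering of the service rates. Return rates and cancellation rates may rank the classes in opposite ways. The main tool is a Harnack inequality: one more volunteer changes the marginal value of work by a factor close to one, uniformly over the state space.

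The ordering of service rates cannot simply be removed. Serving a slow class reveals more about the workload, and near an engagement threshold this can overturn the priority rule in every large system (Proposition 4).

For equal service rates, we then compare the optimal engagement decisions with explicit thresholds on the length of the list (Theorem 3). For most sizes $n$, the two disagree only in states of stretched-exponentially small probability.

**Literature Review.** Exact priority rules are known in two special cases without engagement. In finite-source queues without cancellations, serving the fastest-returning customer maximizes utilization (Courcoubetis and Varaiya 1984, van der Wal 1984). In open queues with abandonment, Down et al. (2011) and Bhulai et al. (2022) obtain priority rules when several parameter sequences are ordered compatibly. Our Theorem 1 belongs to this tradition and overlaps with these results. Theorem 2 places no separate condition on the cancellation rates.

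A second stream follows the Brownian approach of Harrison (1988). Ata and Tongarlak (2013) and Atar and Lev-Ari (2018) study scheduling with abandonment, Xie and Yin (2022) study arrival control, and Alwan and Ata (2025) prove a limit theorem for closed networks. Where this literature proves optimality for the queueing system, it does so on the diffusion scale.

Finer gaps are studied by Ata and Gurvich (2012), Huang and Gurvich (2018) and Braverman et al. (2020). Like them, we insert an approximate value function into the exact Bellman equation. We use the result to identify optimal actions state by state. Gast et al. (2023) obtain exponentially small gaps for restless bandits, under a nondegeneracy condition on a fluid limit.

Our proofs borrow several devices:

- commutation relations for birth–death processes (Chafaï and Joulin 2013);
- smoothed truncation of arrival rates (see Bhulai et al. 2022);
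- the Choquet–Deny argument for bounded harmonic functions;
- the reverse Poincaré inequality (see Bakry et al. 2014);
- perturbed test functions (Kushner 1984).

## 2 Model

We use the model of ATLF without its constraint on the composition of the list. There are $J\ge2$ classes and $L\ge0$ activities. In the $n$th system, class $j$ has $nN_j$ members, where $N_j\in\{1,2,\dots,\infty\}$. Finite classes consist of repeat volunteers and infinite classes of one-time volunteers.

The state $x\in\mathbb Z_+^J$, with $x_j\le nN_j$, counts the volunteers waiting or in service. Write $|x|=\sum_jx_j$. Under the engagement decision $\delta\in\{0,1\}^L$, class $j$ volunteers sign up at rate

$$b_j(x,\delta)=\lambda_j^n(\delta)\Big(n-\frac{x_j}{N_j}\Big),\qquad \lambda_j^n(\delta)=\lambda_j+\frac{\sum_l\eta_{jl}\delta_l-\alpha_j}{\sqrt n}.$$

Here $\lambda_j>0$, $\eta_{jl}\ge0$ and $\lambda_j^n(0)>0$. The proofs also use these formulas for $\delta\in[0,1]^L$.

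Each listed class $j$ volunteer cancels at rate $\gamma_j\ge0$, with $\gamma_j>0$ if $N_j=\infty$. A single server works preemptively, and it completes class $j$ services at rate $n\mu_j$. Activity $l$ costs $\sqrt nF_l>0$ per unit of time, and idleness costs $np>0$ per unit of time. A policy is admissible if it is non-anticipating and work conserving. The objective is to minimize the long-run average expected cost.

The limiting return rate of class $j$ is $r_j=\lambda_j/N_j$. Its turnover rates, before and after passing to the limit, are

$$\kappa_j^n(\delta)=\gamma_j+\lambda_j^n(\delta)/N_j,\qquad \kappa_j=\gamma_j+r_j.$$

The *priority rule* serves class $\operatorname{top}(x)=\min\{j:x_j>0\}$. We set $\operatorname{top}(0)=\infty$. The next two conditions apply only where stated.

**Heavy Traffic Assumption.** The parameters are fixed as $n$ grows, and $\sum_j\lambda_j/\mu_j=1$.

**Ordering Condition.** Either $\mu_1\le\dots\le\mu_J$ or $L=0$.

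The case $L=0$ covers static engagement, because fixed activity levels can be absorbed into the $\alpha_j$.

## 3 The Bellman Equation

For $x\ge a$, define

$$\mathcal G_a^\delta f(x)=\sum_kb_k(x,\delta)[f(x+e_k)-f(x)]+\sum_k\gamma_k(x_k-a_k)[f(x-e_k)-f(x)].$$

This generates sign-ups and cancellations when the volunteers counted by $a$ cannot cancel. We omit the subscript when $a=0$, and we omit terms with zero rate. Let

$$\partial_jf(x)=\mu_j[f(x-e_j)-f(x)].$$

Given a function $V$, define the marginal values $A_j=\partial_jV$, with the convention $A_\infty(0)=p$. Put

$$M(x)=A_{\operatorname{top}(x)}(x),\qquad H_l(x)=\sum_j\eta_{jl}\Big(1-\frac{x_j}{nN_j}\Big)[V(x)-V(x+e_j)].$$

Then $\mathcal G^\delta V=\mathcal G^0V-\sqrt n\sum_l\delta_lH_l$. The Bellman equation for optimal engagement under the priority rule is

$$g=\mathcal BV:=\mathcal G^0V+nM-\sqrt n\sum_l(H_l-F_l)^+.\tag{1}$$

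**Proposition 1.** *Equation (1) has a solution $(g,V)$ with $V(0)=0$ and $0<A_j\le p$. Every stationary policy $(j(\cdot),\delta(\cdot))$ has a stationary distribution $\pi$ of full support, and its cost is*

$$g+\mathbb E_\pi\Big[n\big(A_{j(\cdot)}-M\big)+\sqrt n\sum_l\big((H_l-F_l)^+-\delta_l(H_l-F_l)\big)\Big],\tag{2}$$

*where $j(0)=\infty$. The least cost under the priority rule is $g$. If $A_i(x)\le A_j(x)$ whenever $i<j$ and $x_i,x_j>0$, then $g$ is the least cost over all admissible policies.*

The proof is in Supplement Section A. From now on, $V$ denotes this solution.

## 4 Solution to the Scheduling Problem

For $i\le j$ and $x\ge e_i+e_j$, let

$$B_{ij}=A_j-A_i,\qquad S_{ij}=\partial_i\partial_jV.$$

We must show that $B\ge0$. To this end, we introduce a *two-tag chain* on the states $(x,i,j)$.

Two listed volunteers, of classes $i$ and $j$, carry tags. Sign-ups and cancellations follow $\mathcal G^\delta_{e_i+e_j}$. Class $k=\operatorname{top}(x)$ is served at rate $n\mu_k$, which moves the list to $y=x-e_k$. The tags then move as follows.

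- If $y\ge e_i+e_j$, they stay where they are.
- Otherwise $k=i$, and the first tag passes to class $m=\operatorname{top}(y-e_j)$. The new pair is $(\min\{m,j\},\max\{m,j\})$. We call this an *overtaking* if $m>j$.

Let $\mathcal P^\delta$ be the generator of this chain. For $i<j$, let $\mathcal P_*^\delta$ be the generator of the chain that is terminated, with value zero, when the first tag passes to a class $m\ge j$.

To describe the effect of engagement, put

$$\Phi_l(\mu,t)=\mu\big[(H_l(x)+t/\mu-F_l)^+-(H_l(x)-F_l)^+\big],$$

$$\Xi_{ij}=\sum_l\big[\Phi_l(\mu_j,\partial_jH_l)-\Phi_l(\mu_i,\partial_jH_l)\big].$$

By convexity, $\Phi_l$ is nonincreasing in $\mu$. Hence $\Xi_{ij}\le0$ under the ordering condition.

**Proposition 2.** *At every state $(x,i,j)$ with $i<j$, there is a $\xi\in[0,1]^L$ such that*

$$\big(\kappa_j^n(\xi)-\mathcal P_*^\xi\big)B=\big(\kappa_i^n(\xi)-\kappa_j^n(\xi)\big)A_i+\Big(\frac{\gamma_i}{\mu_i}-\frac{\gamma_j}{\mu_j}\Big)S_{ij}-\sqrt n\,\Xi_{ij}.\tag{3}$$

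The proof is in Supplement Section B. Since $B$ is bounded, it equals the expected discounted integral of the right side of (3) along the terminated chain. A nonnegative right side therefore gives $B\ge0$. This proves our first theorem.

**Theorem 1.** *Fix any $n$. Suppose that the ordering condition holds, that $\gamma_j/\mu_j$ does not depend on $j$, and that $\kappa_1^n(\delta)\ge\dots\ge\kappa_J^n(\delta)$ for all $\delta$. Then it is optimal to follow the priority rule and to use activity $l$ when $H_l>F_l$.*

The food bank studied by ATLF has common service and cancellation rates. Its annual return rates are $3.125$ for individuals, $0.60$ for corporate volunteers and zero for social groups, and its activities change these by less than 4%. For the continuous-time model with those parameters, serving the classes in this order is exactly optimal.

Without the assumption on $\gamma_j/\mu_j$, the rule can fail. Take two volunteers, a unit service rate and no activities. Let their (return, cancellation) rates be $(4,1)$ and $(1,3)$. Priority to the first, whose turnover is higher, gives idle probability $6/23$. Priority to the second gives the smaller value $76/295$.

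The next result shows that the term responsible is uniformly negligible in heavy traffic. It is proved in Supplement Section C.

**Proposition 3 (Harnack inequality).** *Suppose that the heavy traffic assumption and the ordering condition hold, and that $\kappa_1>\dots>\kappa_J$. There are numbers $\epsilon_n\to0$ such that $|S_{ij}(x)|\le\epsilon_nA_i(x)$ for all large $n$, all $i\le j$ and all $x\ge e_i+e_j$.*

**Theorem 2.** *Under the assumptions of Proposition 3, there is an $n_0$ such that the following holds for all $n\ge n_0$. The policy that follows the priority rule and uses activity $l$ when $H_l>F_l$ is optimal among all admissible policies. Every optimal stationary policy follows the priority rule in every state.*

**Proof.** By Proposition 3, the right side of (3) is at least $(\kappa_i-\kappa_j-o(1))A_i>0$, uniformly in the state. Hence $B_{ij}>0$ for $i<j$, and Proposition 1 gives both claims. ∎

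The ordering condition cannot be dropped; see Supplement Section D for the proof.

**Proposition 4.** *Take two one-time classes with $\mu=(2,1)$, $\lambda=(1,\frac12)$, $\alpha=(1,1)$ and $\gamma=(1+\nu,1)$. Take one activity with $\eta_{11}=0$, $\eta_{21}=1$ and $F_1<p$. There are $\nu_0>0$ and $n_0$ such that no policy following the priority rule is optimal when $0<\nu\le\nu_0$ and $n\ge n_0$.*

## 5 An Explicit Characterization of the Engagement Policy

In this section, we make the heavy traffic assumption and suppose that $\kappa_1>\dots>\kappa_J$, that all $\gamma_j>0$, and that the service rates are equal. We choose the time unit so that $\mu_j=1$. Let

$$\theta_0=-\sum_j\alpha_j,\qquad \eta_l=\sum_j\eta_{jl},\qquad c_l=F_l/\eta_l.$$

As in ATLF, we assume $\theta_0<0$ and $c_1<\dots<c_L<p$, with $L\ge1$.

Theorem 1 of ATLF, written for $u=p-v$ with $\sigma^2=2$ and $\kappa=\kappa_J$, provides a constant $\beta>0$ and a strictly decreasing $C^1$ function $u$ such that

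$$\beta=-u'+(\kappa_Jz-\theta_0)u-\sum_l\eta_l(u-c_l)^+,\qquad u(0)=p,\quad u(\infty)=0.\tag{4}$$

The Brownian thresholds are $\tau_l=u^{-1}(c_l)$. Moreover, $u'<0$ everywhere, because at a zero of $u'$ equation (4) would give $u''=\kappa_Ju>0$.

We correct these thresholds by constants. With $\Lambda_m=\lambda_1+\dots+\lambda_m$, define

$$d=\sum_{m<J}(\kappa_m-\kappa_{m+1})\frac{\Lambda_m}{1-\Lambda_m},$$

$$\theta(z)=\theta_0+\sum_l\eta_l1_{\{z<\tau_l\}},\qquad \vartheta(z)=\frac{\sum_l\eta_{Jl}1_{\{z<\tau_l\}}-\alpha_J}{N_J},$$

$$q=-\tfrac12u''+(r_Jz-\theta)u'+(d+z\vartheta)u,\qquad \psi(z)=\exp\int_0^z(\theta(t)-\kappa_Jt)\,dt,$$

$$\beta_1=\frac{\int_0^\infty q\psi}{\int_0^\infty\psi},\qquad u_1(z)=\frac1{\psi(z)}\int_0^z(q-\beta_1)\psi.$$

The corrected thresholds are

$$t_l^n=\sqrt n\,\tau_l-1+\frac{\eta_{Jl}\tau_lc_l/(N_J\eta_l)-u_1(\tau_l)}{u'(\tau_l)}.\tag{5}$$

The *proposed policy* follows the priority rule and uses activity $l$ when $|x|<t_l^n$. Let $s(x)=x_1+\dots+x_{J-1}$ and $\Delta_n=\min_l\operatorname{dist}(t_l^n,\mathbb Z)$.

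**Theorem 3.** *Under the assumptions of this section, there are constants $C,c>0$ such that, for all large $n$:*

*(i) Every optimal stationary policy agrees with the proposed policy about activity $l$ in every state with*

$$\big||x|-t_l^n\big|>C(1+s(x))/\sqrt n.$$

*(ii) The cost of the proposed policy exceeds the optimal cost by at most*

$$C\min\Big\{\frac{\log n}{n},\ e^{-c\Delta_n\sqrt n}\Big\}.$$

The proof is in Supplement Section E. These gaps are unscaled; the optimal cost itself has order $\sqrt n$.

**Corollary 1.** *Under the same assumptions, fix $0<\epsilon<1/2$. The gap is at most $\exp(-n^{1/2-\epsilon})$ for all but $O(N^{1-\epsilon})$ of the sizes $n\le N$.*

**Proof.** It suffices that $\Delta_n\ge C'n^{-\epsilon}$ for a large constant $C'$. For each integer $m=O(\sqrt N)$, at most $O(1+m^{1-2\epsilon})$ sizes satisfy $|t_l^n-m|<C'n^{-\epsilon}$. Sum over $m$ and $l$. ∎

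## 6 Concluding remarks

Under the conditions above, heavy traffic reasoning identifies the optimal scheduling decisions of a finite system. With equal service rates, it identifies nearly all of the optimal engagement decisions as well.

Our proof gives no numerical value for $n_0$, and it does not resolve ties between turnover rates. We have not characterized the optimal schedule when the ordering condition fails, nor treated the fixed-composition problem to which the conjecture of ATLF refers. Finally, the model charges nothing for waiting, and the priority rule assigns almost all waiting to one class. An organization concerned with fairness would need to price this separately.

## References

Alwan AA, Ata B (2025). Heavy traffic diffusion limit for a closed queueing network with single-server and infinite-server stations. arXiv:2509.13748.

Ata B, Gurvich I (2012). On optimality gaps in the Halfin–Whitt regime. *Ann. Appl. Probab.* 22.

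Ata B, Tongarlak MH (2013). On scheduling a multiclass queue with abandonments under general delay costs. *Queueing Systems* 74.

Ata B, Tongarlak MH, Lee D, Field J (2023). A dynamic model for managing volunteer engagement. arXiv:2312.02920.

Atar R, Lev-Ari A (2018). Workload-dependent dynamic priority for the multiclass queue with reneging. *Math. Oper. Res.* 43.

Bakry D, Gentil I, Ledoux M (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bhulai S, Blok H, Spieksma FM (2022). K competing queues with customer abandonment: optimality of a generalised cμ-rule by the smoothed rate truncation method. *Ann. Oper. Res.* 317.

Braverman A, Gurvich I, Huang J (2020). On the Taylor expansion of value functions. *Oper. Res.* 68.

Chafaï D, Joulin A (2013). Intertwining and commutation relations for birth–death processes. *Bernoulli* 19.

Courcoubetis C, Varaiya P (1984). Serving process with least thinking time maximizes resource utilization. *IEEE Trans. Automat. Control* 29.

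Down DG, Koole G, Lewis ME (2011). Dynamic control of a single-server system with abandonments. *Queueing Systems* 67.

Gast N, Gaujal B, Yan C (2023). Exponential asymptotic optimality of Whittle index policy. *Queueing Systems* 104.

Harrison JM (1988). Brownian models of queueing networks with heterogeneous customer populations. In *Stochastic Differential Systems, Stochastic Control Theory and Applications.* Springer.

Huang J, Gurvich I (2018). Beyond heavy-traffic regimes: universal bounds and controls for the single-server queue. *Oper. Res.* 66.

Kushner HJ (1984). *Approximation and Weak Convergence Methods for Random Processes.* MIT Press.

Puterman ML (1994). *Markov Decision Processes.* Wiley.

van der Wal J (1984). The maximization of CP utilization in an exponential CP-terminal system with different think times and different job sizes. *Stochastic Process. Appl.* 18.

Xie B, Yin H (2022). Arrival-intensity control for a single-server queue in heavy traffic. arXiv:2212.05674.

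# Supplement: Proofs

Throughout, $\varepsilon=n^{-1/2}$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, the state or the policy. In heavy traffic arguments, $n$ is large. For fixed $n$, every chain below has bounded sign-up rates and is therefore nonexplosive.

## A Proof of Proposition 1 and Preliminary Bounds

Removing a class $j$ volunteer from the list raises $b_j$ by $\lambda_j^n(\delta)/N_j$ and lowers the cancellation rate by $\gamma_j$. For constant $\delta$ and $x\ge a+e_j$, this gives

$$\partial_j\mathcal G_a^\delta f=\big(\mathcal G_{a+e_j}^\delta-\kappa_j^n(\delta)\big)\partial_jf.\tag{A1}$$

Next, with $k=\operatorname{top}(x)$, $y=x-e_k$ and $j'=\max\{j,\operatorname{top}(y)\}$,

$$\partial_jM(x)=\mu_k[A_{j'}(y)-A_j(x)].\tag{A2}$$

For $j=k$, this is the definition of $\partial_kM$. For $j>k$, it is the identity $\partial_j\partial_kV=\partial_k\partial_jV$.

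Finally, $\partial_j(H_l-F_l)^+=\xi_l\,\partial_jH_l$ for some $\xi_l=\xi_l(x,j)\in[0,1]$. Applying $\partial_j$ to (1) therefore gives

$$\mathcal G_{e_j}^\xi A_j(x)+n\mu_k[A_{j'}(y)-A_j(x)]=\kappa_j^n(\xi)A_j(x).\tag{A3}$$

The left side generates a *one-tag chain* $(X_t,K_t)$, absorbed at the time $T$ when the list empties. Any bounded solution of (A3) thus satisfies

$$A_j(x)=p\,\mathbb E_{x,j}\exp\Big(-\int_0^T\kappa_{K_t}^n(\xi)\,dt\Big)\in(0,p].\tag{A4}$$

**Proof of Proposition 1.** If all $N_j$ are finite, the problem is a finite irreducible Markov decision process. Hence (1) has a solution with $V(0)=0$ and $0\le g\le np$ (Puterman 1994, Section 8.4), and (A4) applies.

Otherwise, replace each infinite $N_j$ by $N$. By (A4), the resulting functions $V$ are Lipschitz uniformly in $N$. A subsequential pointwise limit as $N\to\infty$ solves (1), and (A4) applies to it too.

Under any policy, each one-time class is dominated by an infinite-server queue. All moments of $|X_t|$ are therefore bounded in $t$. Stationary policies are irreducible, since they can empty the list and build any state from zero, and so they are positive recurrent.

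The running cost plus the controlled generator applied to $V$ equals $g$ plus the expression inside the expectation in (2). Apply Dynkin's formula, divide by $t$, and let $t\to\infty$. This gives (2). It also shows that the cost is at least $g$ for any admissible policy along which that expression is nonnegative. ∎

Define the scaled workload $z=\varepsilon\sum_jx_j/\mu_j$.

**Lemma 1.** *Make the heavy traffic assumption.*

*(i) Under the priority rule with any feedback $\delta(x)\in[0,1]^L$, we have $\mathbb P_x(T>t)\le C(1+z)e^{-ct}$. For each $m$, we have $\sup_t\mathbb E_x(1+z(X_t))^m\le C_m(1+z)^m$ and $\mathbb E_\pi z^m\le C_m$.*

*(ii) There is an $a>0$ such that $A_j\le p(1+z)^{-a}$. For each $R$, the $A_j$ are bounded below on $\{z\le R\}$ by a positive constant independent of $n$. Also $g\le C\sqrt n$.*

**Proof.** Let $\mathcal L$ generate either this queue or the one-tag chain. For $x\ne0$, the balance condition gives

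$$-C(1+z)\le\mathcal Lz\le C_0-cz.$$

Jumps of $z$ have size $O(\varepsilon)$ and total rate at most $Cn(1+z)$.

The function $\Upsilon(z)=1+z+K(1-e^{-bz})$ is concave, with increasing second derivative. Keeping the second-order term only for service jumps gives

$$\mathcal L\Upsilon\le C_0-cz+Kbe^{-bz}(C_0-c'b),\qquad x\neq0.$$

Choose $b$ large and then $K$ large. Then $\mathcal L\Upsilon\le-c\Upsilon$ off the origin, which proves the tail bound for both chains. For the queue, Taylor's formula gives $\mathcal Lz^m\le C_m-c_mz^m$ at all states when $m\ge2$. This proves the moment bounds.

For $0<a\le1$ and $x\ne0$, we have $\mathcal L(1+z)^{-a}\le Ca(1+z)^{-a}$. Taking $Ca$ below all turnover rates gives the upper bound on $A_j$. The lower bound follows from (A4), Jensen's inequality and the tail bound. Finally, with $\delta=0$, we have $0=\mathbb E_\pi\mathcal Lz\ge c\sqrt n\,\pi(0)-C$. Hence $g\le np\,\pi(0)\le C\sqrt n$. ∎

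By part (ii), there is an $R_0$ such that $H_l<F_l$ for all $l$ whenever $z\ge R_0-1$. Call a state *low* if $z\le R_0$, and *high* otherwise.

## B Proof of Proposition 2 and Two Further Identities

Write $\bar\kappa_j=\kappa_j^n(0)$, $\mathcal P=\mathcal P^0$ and $\mathcal P_*=\mathcal P_*^0$. Let $Q=\sum_l(H_l-F_l)^+$. For $x\ge e_i+e_j$,

$$\mathcal G^\delta_{e_i}A_i=\mathcal G^\delta_{e_i+e_j}A_i+(\gamma_j/\mu_j)S_{ij},$$

and the same holds with $i$ and $j$ exchanged.

Let $i<j$. By (A2),

$$(\partial_j-\partial_i)M=\mu_k[A_j(y)-A_{i'}(y)-B_{ij}(x)],\qquad i'=\max\{i,\operatorname{top}(y)\}\le j.$$

After multiplication by $n$, this is the service term of $\mathcal P_*^\delta B$. Combining it with (A1) gives, for constant $\delta$,

$$(\partial_j-\partial_i)(\mathcal G^\delta V+nM)=(\mathcal P_*^\delta-\kappa_j^n(\delta))B+(\kappa_i^n(\delta)-\kappa_j^n(\delta))A_i+\Big(\frac{\gamma_i}{\mu_i}-\frac{\gamma_j}{\mu_j}\Big)S_{ij}.\tag{B1}$$

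Now $\partial_j(H_l-F_l)^+=\Phi_l(\mu_j,\partial_jH_l)$, and $\Phi_l(\mu_i,\cdot)$ has slopes in $[0,1]$. Hence, for some $\xi\in[0,1]^L$,

$$(\partial_j-\partial_i)Q=\Xi_{ij}+\sum_l\xi_l(\partial_j-\partial_i)H_l.$$

By (1), the left side of (B1) with $\delta=\xi$ equals $\sqrt n\,\Xi_{ij}$. This proves (3). ∎

The first tag of the two-tag chain moves as in (A2). Applying $\partial_i$ to (1) therefore gives, for $i\le j$,

$$\mathcal PA_i=\bar\kappa_iA_i-(\gamma_j/\mu_j)S_{ij}+\sqrt n\,\partial_iQ.\tag{B2}$$

Here $A_i$ is viewed as a function of the list and the first tag.

At high states, we also have

$$(\bar\kappa_i+\bar\kappa_j-\mathcal P)S=n\mu_i\mu_jB_{jm}(y)\,1_O,\tag{B3}$$

where $O$ is the set of states at which a service completion is an overtaking.

To verify (B3), apply $\partial_i\partial_j$ to (1). The engagement term vanishes, and two applications of (A1) handle $\mathcal G^0V$. It remains to compute the service term.

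If $y\ge e_i+e_j$, the top class is $k$ at all four points involved, so $\partial_i\partial_jM=\partial_kS_{ij}$. Otherwise $k=i$ and $\partial_jM(x)=S_{ij}(x)$, while

$$\partial_jM(y)=\begin{cases}S_{mj}(y),&m\le j,\\ \mu_j[A_m(y-e_j)-A_j(y)]=S_{jm}(y)+\mu_jB_{jm}(y),&m>j.\end{cases}$$

Substituting into $\partial_i\partial_jM=\mu_i[\partial_jM(y)-\partial_jM(x)]$ gives (B3).

## C Proof of Proposition 3

We first treat states with bounded scaled workload.

**Lemma 2.** *Under the heavy traffic assumption, $\sup\{|S_{ij}(x)|:z\le R\}\to0$ for every $R$. Also $A_j(x)\to p$ for every fixed $x$.*

**Proof.** Take any states $x^n$ with $z\le R$. Along a subsequence, the coordinates in some set $I$ tend to infinity and the others are constant. Recenter the coordinates in $I$ at $x^n$. Along a further subsequence, the functions $A_j$ converge pointwise to bounded functions $\bar A_j$.

Divide (A3) by $n$ and pass to the limit. Then $\bar A$ is harmonic for a one-tag priority queue with arrival rates $\lambda_k$, service rates $\mu_k$ and no cancellations. The classes in $I$ have coordinates in $\mathbb Z$ and always count as nonempty.

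If $I$ is empty, this queue has load one and empties almost surely. Hence $\bar A\equiv p$.

Otherwise, let $m=\min I$. The classes before $m$ have total load below one, so they are simultaneously empty infinitely often. From the first such time onward, a tag that started in class $i$ stays in class $\max\{i,m\}$. Observe the jump chain only when those classes are empty. The coordinates $(x_m,\dots,x_J)$ then form a random walk whose step distribution gives positive mass to each of $e_m,\dots,e_J$.

Along this walk, $\bar A$ is a bounded martingale. By the Hewitt–Savage law, its limit is almost surely constant. Conditioning on the first step shows that $\bar A$ is invariant under each of these unit steps, so it is constant on the states of the walk. By optional stopping, each $\bar A_i$ is constant in $x$.

In both cases $S_{ij}(x^n)\to0$, which proves the lemma. ∎

**Proof of Proposition 3.** For $\sigma>0$, define

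$$\Psi(x,i,j)=A_i(x)+\sigma,\qquad \omega(\sigma)=\sup|S|/\Psi.$$

The function $\omega$ is continuous on $(0,\infty)$ and vanishes at infinity. We will find $\omega_0>0$ and $\epsilon_n\to0$, both independent of $\sigma$, such that

$$\omega(\sigma)\le\omega_0\quad\Longrightarrow\quad\omega(\sigma)\le\epsilon_n.\tag{C1}$$

Once $\epsilon_n<\omega_0$, continuity gives $\omega(\sigma)\le\epsilon_n$ for every $\sigma>0$. Letting $\sigma\downarrow0$ then proves the proposition. Assume, therefore, that $\omega(\sigma)\le\omega_0$.

*Step 1: A lower bound on $B$.* The turnover rates are distinct and $\Xi\le0$. For small $\omega_0$, the right side of (3) is thus at least $-C\omega_0\sigma$. Hence $B\ge-C\omega_0\sigma$, and

$$A_i+\sigma\le(1+C\omega_0)(A_j+\sigma),\qquad i\le j.$$

Together with the assumed bound on $S$, this yields

$$|A_i(x-e_k)-A_i(x)|\le C\omega_0(A_i(x)+\sigma)$$

whenever $x\ge e_i+e_k$, in either order of $i$ and $k$. Consequently, a sign-up multiplies $\Psi$ by at most $1+C\omega_0$. A service completion multiplies it by at least $1-C\omega_0$, even if the tag moves.

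*Step 2: A bound on $B$ after an overtaking.* The terms $\partial_iQ$ and $\partial_jQ$ are bounded, and they vanish at high states. At low states, $\Psi\ge c$ by Lemma 1. Hence (B2), and (B1) with $\delta=0$, give

$$\mathcal P\Psi\le C\sqrt n\,\Psi,\qquad |(\bar\kappa_j-\mathcal P_*)B|\le C\sqrt n\,\Psi.\tag{C2}$$

For $i<j$, let $h=\sum_{k<j}x_k/\mu_k$ and $Z=\Psi e^{ah}$, where $0<a\le1$. Cancellations cannot raise $h$, and termination only lowers $Z$. The class in service precedes $j$. Step 1 therefore gives

$$\mathcal P_*Z\le e^{ah}\mathcal P\Psi+naZ\Big[\sum_{k<j}\frac{\lambda_k}{\mu_k}-1+C(a+\omega_0+\varepsilon)\Big].$$

The sum is at most $1-\lambda_J/\mu_J$. Choosing $a$ and $\omega_0$ small gives $\mathcal P_*Z\le-cnZ$. The expected integral of $Z$ until termination is then at most $Z/(cn)$, and (C2) yields $|B|\le C\varepsilon Z$.

Immediately after an overtaking, the state is $(y,j,m)$, and exactly one listed volunteer belongs to a class before $m$. At that state $h=1/\mu_j$, so

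$$|B_{jm}(y)|\le C\varepsilon(A_j(y)+\sigma).\tag{C3}$$

*Step 3: The improved bound on $S$.* At high states, (B2) gives

$$(\bar\kappa_i+\bar\kappa_j-\mathcal P)\Psi=\bar\kappa_i\sigma+\bar\kappa_j\Psi+(\gamma_j/\mu_j)S_{ij}\ge0$$

for small $\omega_0$. The second tag changes only at an overtaking, when it increases by at least one. Thus $\Psi^*=(J+1-j)\Psi$ satisfies

$$(\bar\kappa_i+\bar\kappa_j-\mathcal P)\Psi^*\ge n\mu_i(A_j(y)+\sigma)1_O.$$

Put $\epsilon_n'=C(\varepsilon+\sup_{\rm low}|S|)$ with $C$ large. This tends to zero by Lemma 2.

The bounded functions $\epsilon_n'\Psi^*\pm S$ are nonnegative at low states. At high states, (B3) and (C3) show that $\bar\kappa_i+\bar\kappa_j-\mathcal P$ maps them to nonnegative values. Stopping the discounted chain at its first low state shows that they are nonnegative everywhere. This proves (C1) with $\epsilon_n=J\epsilon_n'$. ∎

## D Proof of Proposition 4

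Suppose that the priority rule is optimal along a sequence with $\nu\to0$ and $n\to\infty$. The proofs of Lemmas 1 and 2 apply along this sequence. By (2), we have $B_{12}\ge0$. All estimates below are uniform for bounded $z$.

*The engagement term must vanish.* Here $\Xi_{12}\ge0$, and the other terms on the right side of (3) are $o(1)$. They are also bounded at all states. The terminated chain stops when class 1 empties. From $x_1\le3$, this time multiplied by $n$ has bounded moments, and $z$ increases by more than one before then with vanishing probability. Therefore $0\le B_{12}\le o(1/n)$ for $x_1\le3$. Substituting back into (3) gives

$$\Xi_{12}=o(\varepsilon)\quad\text{for }x_1\in\{1,2\}.\tag{D1}$$

*The marginal value has a nonzero slope.* Write $a_k(w)=A_2(k,w)$ and $\sigma_k(w)=a_k(w-1)-a_k(w)$, for $w\ge2$. Since $\partial_1A_2=\partial_2A_1=\partial_2A_2+o(1/n)$,

$$a_{k-1}(w)-a_k(w)=\tfrac12\sigma_k(w)+o(1/n),\qquad k=1,2.\tag{D2}$$

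Equation (1) at the states $(k,w)$, divided by $n$, now reads

$$\tfrac14\sigma_{k+1}(w)+\tfrac12\sigma_k(w+1)=\varepsilon G(w)+o(\varepsilon),\qquad k=0,1,$$

where

$$G(w)=\varepsilon g-(\varepsilon w+\tfrac32)a_1(w)+(a_1(w)-F_1)^+.$$

By (D2), the equation for $k=0$ becomes

$$\sigma_1(w)=2\varepsilon G(w)-\tfrac12\sigma_1(w+1)+o(\varepsilon).$$

The function $G$ is bounded, and its increments are $o(1)$. Iterating $\lceil\log_2n\rceil$ times gives $\sigma_1=\frac43\varepsilon G+o(\varepsilon)$. The equation for $k=1$ gives the same formula for $\sigma_2$.

Along a subsequence, $\varepsilon g\to\bar\beta$, and $a_1(\sqrt n\,\cdot)$ converges locally uniformly to a solution of

$$\tfrac34\bar u'=(z+\tfrac32)\bar u-(\bar u-F_1)^+-\bar\beta.$$

By Lemmas 1 and 2, $\bar u(0)=p$, $\bar u>0$ and $\bar u(\infty)=0$. At any zero of $\bar u'$ we have $\bar u''>0$. If $\bar u'$ were ever nonnegative, it would therefore stay positive afterward, which is impossible. Hence $\bar u'<0$.

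*The contradiction.* Let $\bar u(z^*)=F_1$ and $\sigma=\varepsilon|\bar u'(z^*)|$. Since $H_1(k,w)=a_k(w+1)$, the sequence

$$H_1(1,w),\ H_1(2,w),\ H_1(1,w+1),\ \dots$$

descends through $F_1$ in steps of $(\frac12+o(1))\sigma$. At one of these states, $b=F_1-H_1$ lies in $[\sigma/5,4\sigma/5]$. There $\partial_2H_1=(1+o(1))\sigma$, and

$$\Xi_{12}=(\sigma-b)^+-(\sigma-2b)^++o(\sigma)\ge(\tfrac15-o(1))\sigma.$$

This contradicts (D1). ∎

## E Proof of Theorem 3

Now $\mu_j=1$, $w=|x|$ and $z=\varepsilon w$. Let $\mathcal L^\xi$ generate the priority queue under a feedback rule $\xi(x)\in[0,1]^L$.

Under any such rule, $s(X_t)$ is dominated by an $M/M/1$ queue with load bounded away from one. Its stationary tail is therefore uniformly geometric. Together with Lemma 1 and the Cauchy–Schwarz inequality, this domination gives, for $\rho=(1+s)(1+z)^K$ and any fixed $K$,

$$\sup_t\mathbb E_x\rho(X_t)^2\le C\rho(x)^2,\qquad \mathbb E_\pi\rho\le C.\tag{E1}$$

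Write $\nabla_kf(x)=f(x+e_k)-f(x)$.

**Lemma 3.** *Suppose that $f(0)=0$, that $\nabla_kf/\rho$ is bounded for each $k$, and that $|\mathcal L^\xi f-g'|\le\rho$ for a constant $g'$. Then $|g'|\le C$ and $|\nabla_kf|\le C\varepsilon(1+z)\rho$.*

**Proof.** Integrating against $\pi$ gives $|g'|\le C$. Let $\rho'=(1+z)\rho$. Dynkin's formula, Lemma 1 and (E1) give

$$|f(x)|\le C\,\mathbb E_x\int_0^T\rho(X_t)\,dt\le C\rho(x)\int_0^\infty\mathbb P_x(T>t)^{1/2}dt\le C\rho'(x).$$

Let $P_t$ be the semigroup of $\mathcal L^0$. Couple copies $X$ and $X'$ started at $x$ and $x+e_k$, using common service epochs and the maximal common sign-up and cancellation rates. Until the copies meet, $X'-X$ is a unit vector, say $e_m$. The rate from $X$ to $X'$ plus the rate from $X'$ to $X$ is at least $b_m(X,0)+\gamma_mX'_m\ge cn$, because $\gamma_m>0$.

Define

$$\Gamma h(x)=\sum_{x'\neq x}\mathcal L^0(x,x')(h(x')-h(x))^2.$$

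For $h$ of polynomial growth and $0\le v\le t$, Jensen's inequality gives

$$|\nabla_kP_th(x)|^2\le\mathbb E|P_{t-v}h(X'_v)-P_{t-v}h(X_v)|^2\le\frac Cn\,\mathbb E[\Gamma P_{t-v}h(X_v)+\Gamma P_{t-v}h(X'_v)].$$

The integral of $\mathbb E\,\Gamma P_{t-v}h(X_v)$ over $v\in[0,t]$ is the variance of $h(X_t)$. Thus (E1) shows that

$$|h|\le\rho'\quad\Longrightarrow\quad|\nabla_kP_th|\le C(nt)^{-1/2}\rho'.$$

Let $Y=\sqrt n\sup_{x,k}|\nabla_kf|/\rho'<\infty$. Engagement changes the rates by $O(\sqrt n)$, so $|\mathcal L^0f|\le C(1+Y)\rho'$. The identity $f=P_tf-\int_0^tP_v\mathcal L^0f\,dv$ now gives

$$Y\le Ct^{-1/2}+Ct^{1/2}(1+Y).$$

A small fixed $t$ yields $Y\le C$. ∎

We next construct an approximate solution of (1). The exponent $K$ may increase from line to line.

**Step 1: The workload part.** For a sequence $D$, define

$$\begin{aligned}\mathcal ED(w)={}&-\frac{D(w+1)-D(w)}{\varepsilon}+\gamma_JzD(w)+\Big(r_Jz-\theta_0-\frac{\varepsilon\alpha_Jz}{N_J}\Big)D(w+1)\\&+\varepsilon d\,u(z)-\sum_l\Big[\Big(\eta_l-\frac{\varepsilon\eta_{Jl}z}{N_J}\Big)D(w+1)-F_l\Big]^+.\end{aligned}$$

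By its definition, $u_1$ satisfies $u_1(0)=0$ and

$$-u_1'+(\kappa_Jz-\theta)u_1+q=\beta_1.\tag{E2}$$

The functions $u'$ and $u_1$ are locally Lipschitz, and they are smooth away from the $\tau_l$. They and their derivatives grow at most polynomially. This follows from (4), (E2) and the formula $u_1(z)=-\psi(z)^{-1}\int_z^\infty(q-\beta_1)\psi$.

Take $D(w)=u(z)+\varepsilon u_1(z)$ and expand $\mathcal ED$. The terms of order one are given by (4), and those of order $\varepsilon$ by (E2). Hence

$$\mathcal ED=\beta+\varepsilon\beta_1+O(\varepsilon^2(1+z)^K),\tag{E3}$$

except at the boundedly many levels with $|w-\sqrt n\tau_l|\le C$. Indeed, because $u'<0$, the argument of the $l$th positive part has the sign of $\tau_l-z$ at every other level, unless $\varepsilon(1+z)^K\ge c$. In that last case, (E3) holds after increasing $K$.

At an exceptional level, the error $e(w)=\mathcal ED(w)-\beta-\varepsilon\beta_1$ is $O(\varepsilon)$. Add $\varepsilon\sum e(w')$ to $D(w)$, where the sum is over exceptional levels $w'<w$. This changes $D$ by $O(\varepsilon^2)$ and preserves $D(0)=p$. It cancels the exceptional errors through the difference quotient, so (E3) now holds at every level.

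Define $U(0)=0$ and $U(w-1)-U(w)=D(w)$. Substituting $U(|x|)$ into (1) and writing $x_J=w-s$ gives

$$\mathcal BU=\sqrt n\,\mathcal ED+\Big(\sum_k(\kappa_k-\kappa_J)x_k-d\Big)u(z)+O(\varepsilon\rho).\tag{E4}$$

This includes $x=0$, because $D(0)=p$.

**Step 2: The high-priority classes.** Let $s_m=x_1+\dots+x_m$ and

$$\chi(x)=\sum_{m<J}(\kappa_m-\kappa_{m+1})\frac{s_m(s_m+1)}{2(1-\Lambda_m)}.$$

Under the priority rule, service lowers $s_m$ at rate $n$ whenever $s_m>0$. Since $s\le\sqrt n\,z$,

$$\mathcal L^0\chi=n\Big(d-\sum_k(\kappa_k-\kappa_J)x_k\Big)+O(\sqrt n\,\rho).$$

In $\mathcal L^0(u\chi)$, the cross term and the term $\chi\mathcal L^0u$ are both $O(\sqrt n\,\rho)$. For the latter, use $\chi\le C\sqrt n\,z(1+s)$ and $\chi(0)=0$. Also $\nabla_k(u\chi)=O(\rho)$.

Set $\tilde V=U+u\chi/n$. The added term cancels the middle term of (E4), and it changes the engagement terms by $O(\varepsilon\rho)$. Thus

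$$\mathcal B\tilde V=\sqrt n\,\beta+\beta_1+O(\varepsilon\rho).$$

**Step 3: The optimal decisions.** Linearizing the positive parts gives $\mathcal BV-\mathcal B\tilde V=\mathcal L^\xi(V-\tilde V)$ for some feedback rule $\xi$. By Lemma 3, $g=\sqrt n\,\beta+O(1)$ and

$$|\nabla_k(V-\tilde V)|\le C\varepsilon^2(1+z)\rho.$$

Fix $R>\max\{R_0,\tau_1\}$. For $z\le R$, it follows that $H_l(x)=h_l(z)+O(\varepsilon^2(1+s))$, where

$$h_l(z)=\Big(\eta_l-\frac{\varepsilon\eta_{Jl}z}{N_J}\Big)\big(u(z+\varepsilon)+\varepsilon u_1(z)\big).$$

The function $h_l$ is Lipschitz, with slope at most $-c$ on $[0,R]$. Formula (5) gives $h_l(\varepsilon t_l^n)=F_l+O(\varepsilon^2)$. Therefore

$$H_l(x)-F_l=h_l(\varepsilon w)-h_l(\varepsilon t_l^n)+O(\varepsilon^2(1+s)).\tag{E5}$$

Thus $H_l-F_l$ has the sign of $t_l^n-w$ whenever $|w-t_l^n|>C\varepsilon(1+s)$. For $z>R$, both quantities are negative. By Theorem 2, $g$ is the optimal cost, so (2) proves part (i).

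**Step 4: The optimality gap.** Let $\pi$ be the stationary distribution of the proposed policy. Wherever its decision about activity $l$ is wrong, (E5) gives $|H_l-F_l|\le C\varepsilon^2(1+s)$. By (2), its gap is at most

$$C\varepsilon\sum_l\mathbb E_\pi\Big[(1+s)\,1_{\{|w-t_l^n|\le C\varepsilon(1+s)\}}\Big].\tag{E6}$$

Since $w$ is an integer, the event in (E6) requires $1+s\ge\Delta_n\sqrt n/C$. The geometric tail of $s$ gives the bound $Ce^{-c\Delta_n\sqrt n}$.

For the other bound, states with $s>C'\log n$ contribute $O(1/n)$ when $C'$ is large. In the remaining states, the event forces $w$ to equal the integer $m$ nearest to $t_l^n$. The generator applied to $(w-m)^+$ is at least $n/2$ when $w=m$, and at least $-C\sqrt n(1+z)$ elsewhere. Its stationary mean is zero, so $\pi(w=m)\le C\varepsilon$. Hence (E6) is $O(\log n/n)$. ∎
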